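# Complexity of quasi-convex optimization under a Hölder condition on the feasible set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The dimension-free estimates for quasi-convex subgradient methods use a Hölder condition at infeasible points. We assume this condition only on the feasible set and study how the geometry of that set governs the number of oracle calls needed for relative accuracy $\delta$. First, we construct polytopes in $\mathbb R^n_+$, defined by at most $n$ covering constraints and one budget constraint, on which every randomized algorithm needs $n^{1/2-o(1)}$ calls for $\delta=1/8$, and others on which it needs $n^{1-o(1)}$ calls for some $\delta=n^{-o(1)}$. This holds even for objectives that are Lipschitz on the polytope, whereas convex ones need $O(\delta^{-2})$ calls. Second, we propose a subgradient method that needs $O(1+W^2/\delta^3)$ calls on every feasible set of diameter at most one and Gaussian width at most $W$. In unrestricted dimension this order is optimal when $\delta\le1/400$ and $W^2\ge4\log(1/\delta)$. Third, for $\delta\le1/400$, we determine up to absolute constants the worst-case complexity in terms of the dimension $n\ge3$ and a bound $\kappa\ge6$ on the ratio of diameter to inradius.

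**KEYWORDS**

Quasi-convex programming; subgradient method; oracle complexity; polyhedral constraints; Gaussian width

## 1. Introduction

Many models in economics and management, such as the maximization of an efficiency ratio under linear constraints, take the form

$$\min f(x)\quad\text{s.t.}\quad x\in X,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex and $X$ is nonempty, compact and convex. We write $X^*$ for the solution set and $f_*$ for the optimal value.

Subgradient methods are attractive for large instances of (1) because their efficiency estimates do not involve $n$. Such estimates go back to Nesterov [15] and Kiwiel [10]; see also [6,7,16]. Conditional subgradient methods [8,12] aim to remove the zig-zagging caused by the constraints. Yu, Hu, Yang and Choy [20] unified the analysis of many variants through one basic inequality and proposed an extrapolated method. They noted that the advantage of these variants lacks a theoretical guarantee, and suggested exploiting the special structure of the problem.

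The basic inequality in [20] comes from a Hölder condition on the whole of $\mathbb R^n$, following Konnov [11]. Likewise, the recent rate of Khachatryan and Lara [9] for quasi-convex functions uses the Lipschitz constant on the enlargement of $X$ by its diameter. For convex functions the distinction is harmless, since a Lipschitz convex function on $X$ extends to $\mathbb R^n$ with the same constant. De Bernardi and Veselý [2] showed that Lipschitz quasi-convex functions need not have Lipschitz quasi-convex extensions, but this does not determine what algorithms can achieve.

We therefore assume only that, for some $p>0$,

**(H)** $\quad f(x)-f_*\le \operatorname{dist}^p(x,X^*)$ for all $x\in X$.

Normalize $\operatorname{diam}X\le1$, and let $Q(X,\delta)$ be the number of oracle calls needed to reach $f(x)-f_*\le\delta^p$ (Definition 2.1). For modulus $L$, diameter $D$ and tolerance $\varepsilon$, the relative accuracy is $\delta=(\varepsilon/L)^{1/p}/D$. The center of gravity method [14] gives $Q(X,\delta)=O(1+n\log(1/\delta))$. We ask which structure of $X$ permits better, and obtain three answers.

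- **Linear constraints do not suffice** (Theorem 4.1). Consider covering constraints with $0/1$ coefficients, of the type found in the Cobb–Douglas problem of [20], together with a budget constraint. With at most $n$ covering constraints, $Q$ can be at least $n^{1/2-o(1)}$ for $\delta=1/8$, and at least $n^{1-o(1)}$ for some $\delta=n^{-o(1)}$. Hence no estimate $O(n^{1-\gamma}\delta^{-C})$ with $\gamma>0$ is valid for these polytopes.

- **Small Gaussian width suffices** (Theorems 5.2 and 5.3). A new method needs $O(1+W^2/\delta^3)$ calls on sets of Gaussian width at most $W$. When the dimension is unrestricted, $\delta\le1/400$ and $W^2\ge4\log(1/\delta)$, this order cannot be improved.

- **Roundness has an exact price** (Theorem 4.2). For $n\ge3$, $\kappa\ge6$ and $\delta\le1/400$, the worst case over sets containing a ball of radius $1/\kappa$ has order
$$n\log\Big(1+\frac{\min\{\kappa^2,n\}}{n\delta^2}\Big).$$
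If $n\ge\kappa^2/\delta^2$, the standard subgradient method attains this order. In that regime no conditional or extrapolated variant improves the worst case by more than a constant factor.

The lower bounds allow randomization and infeasible queries. For $p\le1$ they hold for functions satisfying the classical Hölder condition on $X$.

Several ingredients are borrowed. Hiding random signs in a maximum of affine functions is the technique of Nemirovski and Yudin [14]; see also [1]. Our polytopes are relaxations of the kind used in linear programming decoding [3], and we analyze them by a fractional form of the Schwartz–Zippel argument [17]. The new method is related to the halving algorithm of learning theory [13].

Section 2 collects preliminaries. Section 3 proves an abstract lower bound theorem, which section 4 applies to polytopes and to round sets. Section 5 presents the new method and proves its optimality.

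## 2. Notations and preliminary results

The norm is Euclidean, $\mathbf B(x,r)$ is the closed ball, and logarithms are natural. The symbols $C$, $O$ and $\asymp$ involve only absolute constants. For $z\in X$ and a standard Gaussian vector $\xi$, put

$$X_r(z):=X\cap\mathbf B(z,r),\qquad w(X):=\mathbb E\max_{x\in X}\langle\xi,x\rangle .$$

The number $w(X)$ is the Gaussian width of $X$. As in [7,20], the quasi-subdifferential is

$$\partial^*f(x):=\{g:\langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)\}.$$

An *oracle* for $f$ returns, at any $x\in\mathbb R^n$, the value $f(x)$ and a unit vector in $\partial^*f(x)$.

**Definition 2.1.** A point $x\in X$ is an *$r$-solution* if $f(x)-f_*\le r^p$. The complexity $Q(X,r)$ is the least $N$ for which some randomized algorithm, knowing $X$, $p$ and $r$, has the following property. For every continuous quasi-convex $f$ satisfying (H) and every oracle for $f$, one of its first $N$ queries is an $r$-solution with probability at least $1/2$.

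Allowing an unqueried output changes $Q$ by at most one. Rescaling gives $Q(tX,tr)=Q(X,r)$ for $t>0$. All our bounds are uniform in $p$, and all our upper bounds are attained by deterministic methods.

**Lemma 2.2.** *Assume* (H). *Let $x^*\in X^*$, let $x\in X$ not be an $r$-solution, and let $g\in\partial^*f(x)$ be nonzero. Then $\langle g,u-x\rangle<0$ for all $u\in X_r(x^*)$.*

*Proof.* We have $f(u)\le f_*+r^p<f(x)$. By continuity, $f(u+tg)<f(x)$ for some $t>0$. Hence $\langle g,u-x\rangle\le-t\|g\|^2$. □

We use three known results.

**Proposition 2.3.**

(i) (Grünbaum [4]) *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

(ii) (Šidák [18]) *For a centered Gaussian vector $\xi$ and finitely many vectors $g_i$, one has $\mathbb P(|\langle g_i,\xi\rangle|\le\eta\text{ for all }i)\ge\prod_i\mathbb P(|\langle g_i,\xi\rangle|\le\eta)$.*

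(iii) (Sudakov; see [19]) *If the points of $V\subseteq X$ have mutual distances at least $\eta$, then $\log|V|\le Cw(X)^2/\eta^2$.*

The next lemma is the classical center of gravity estimate.

**Lemma 2.4.** *Let $\operatorname{diam}X\le1$ and $0<\delta<1$. Then, for $x^*\in X^*$,*

$$(1-\delta)x^*+\delta X\subseteq X_\delta(x^*),\tag{2}$$

*and $Q(X,\delta)\le3n\log(1/\delta)+1$.*

*Proof.* The inclusion is immediate. Work in the affine hull of $X$. Starting from $X$, query the centroid of the current body and cut with the returned vector. By Lemma 2.2, the left side of (2) survives until a $\delta$-solution is queried. After $N$ failures, Proposition 2.3(i) gives $(1-1/e)^N\ge\delta^n$. □

**Lemma 2.5.** *For positive integers $K$ and $G$, there are $G^K$ unit vectors in $\mathbb R^{K+1}$ whose pairwise inner products are at most $1-1/(2G^2)$.*

*Proof.* By comparison of volumes, a maximal $1/G$-separated subset of the unit ball of $\mathbb R^K$ has at least $G^K$ points. Lifting them to the upper unit hemisphere does not decrease their distances. □

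**Remark 1.** Suppose that $f$ is convex and 1-Lipschitz on $X$, and $\operatorname{diam}X\le1$. At a relative interior point of $X$, the component of any subgradient parallel to the affine hull has norm at most one. The subgradient method, run with these components on a slightly shrunken copy of $X$, reaches error $\delta$ in $O(\delta^{-2})$ steps. Thus the dependence on $X$ found below is absent for convex Lipschitz objectives.

## 3. Abstract lower bound theorem

We first show how to build an admissible objective from an ordered list of affine functions that are negative on $X_r(z)$. Their gradients may be arbitrarily large.

Fix $r>0$, an integer $T\ge1$ and $A>0$. Put $\tau:=1/(1+TA)$ and $\beta_j:=r+(T+1-j)\tau$ for $j=1,\dots,T$. Define the continuous, strictly increasing functions

$$\varphi(t):=\begin{cases}t,&0\le t\le r,\\ r+\tau(1-e^{r-t}),&t\ge r,\end{cases}\qquad
\psi_j(t):=\begin{cases}r(t+3),&t\le-2,\\ r+(\beta_j-r)(t+2),&-2\le t\le-1,\\ \beta_j+\tau(1-e^{-t-1}),&t\ge-1.\end{cases}$$

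Their values are ordered as follows:

$$\psi_j(t)>\beta_j\ \text{ for }t>-1,\qquad \varphi<\beta_j,\qquad \psi_i<\beta_j\ \text{ for }i>j.\tag{3}$$

**Lemma 3.1.** *Let $z\in X$, and let $c_1,\dots,c_T$ be affine functions with $\|\nabla c_j\|\le A$ and $c_j\le-3$ on $X_r(z)$. Then*

$$f(x):=\max\{\varphi(\|x-z\|),\ \psi_1(c_1(x)),\dots,\psi_T(c_T(x))\}\tag{4}$$

*is continuous and quasi-convex on $\mathbb R^n$, is 1-Lipschitz on $X$, and attains its minimum $0$ only at $z$.*

*Proof.* Each term is an increasing continuous transform of a convex function, so only the Lipschitz property needs proof. Let $x,x'\in X$. We show that $f(x)\le f(x')+\|x-x'\|$.

This is clear if $f(x)=\varphi(\|x-z\|)$, because $\varphi$ is 1-Lipschitz. Otherwise $f(x)=\psi_j(c_j(x))>\varphi(\|x-z\|)\ge0$ for some $j$. Then $c_j(x)>-3$, so $\|x-z\|>r$. This gives $f(x)>r$ and hence $c_j(x)>-2$.

On $\{c_j\ge-2\}$, the function $\psi_j\circ c_j$ has Lipschitz constant at most $T\tau A\le1$. This settles the case $c_j(x')\ge-2$. In the remaining case choose $u\in[x,x']$ with $c_j(u)=-2$. Then $u\in X\setminus X_r(z)$, and so

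$$f(x)\le r+\|x-u\|\le\varphi(\|u-z\|)+\|x-u\|\le f(x')+\|x-x'\|.\qquad\square$$

It follows that $f^p$ satisfies (H), and for $p\le1$ it also satisfies the classical Hölder condition on $X$. The functions $f$ and $f^p$ have the same quasi-subgradients, and the $r$-solutions for $f^p$ are the feasible points with $f\le r$. In the lower bounds we therefore work with $f$.

We equip (4) with the following oracle. If $f(x)>\varphi(\|x-z\|)$, it returns $\nabla c_j/\|\nabla c_j\|$ for the first $j$ attaining the maximum. This gradient is nonzero because $c_j(x)>-3\ge c_j(z)$. It is a quasi-subgradient because $f(y)<f(x)$ implies $c_j(y)<c_j(x)$. At other points the oracle returns any unit quasi-subgradient.

**Theorem 3.2.** *Suppose that there are points $z_b\in X$, indexed by $b\in\{\pm1\}^T$, and affine functions $h_{b_1\dots b_{j-1}}$, indexed by sign sequences of length less than $T$, such that*

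**(S)** $\quad b_j\,h_{b_1\dots b_{j-1}}>0$ *on $X_r(z_b)$ for all $b$ and all $j=1,\dots,T$.*

*Then $Q(X,r)\ge T/4$.*

*Proof.* By compactness we can scale the functions $h$ so that $c_j:=-b_jh_{b_1\dots b_{j-1}}\le-3$ on $X_r(z_b)$ for all $b$ and $j$. Let $A$ bound all their gradients, and let $f_b$ be given by (4) with $z=z_b$. By (3):

(a) if $c_j(x)\ge0$, the answer at $x$ depends only on $b_1,\dots,b_j$;

(b) if $x$ is an $r$-solution, then $c_j(x)<0$ for all $j$.

Choose $b$ uniformly at random and fix the random choices of the algorithm. We expose the signs of $b$ in order. At a query $x$, if $c_j(x)\ge0$ for an exposed index $j$, we expose nothing. Otherwise we expose further signs until such an index appears or none remains.

By (a), each answer, and hence the next query, is determined by the exposed signs. The other signs thus remain independent and uniform. Given $b_1,\dots,b_{j-1}$, at least one value of $b_j$ makes $c_j(x)\ge0$. Each query therefore exposes at most two signs in expectation.

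By (b), success requires all $T$ signs to be exposed. By Markov's inequality, this happens within $N$ queries with probability at most $2N/T$. Averaging over the random choices of the algorithm gives $N\ge T/4$. □

**Example 3.3.** Let $X$ be the unit simplex in $\mathbb R^n$ with $n=2^T$. Index its vertices $z_b$ and its coordinates $x_b$ by $b\in\{\pm1\}^T$. If $r<1/2$, then $x_b>1/2$ on $X_r(z_b)$. Thus (S) holds with the function $\sum_{b'}b'_jx_{b'}$ at depth $j$, and $Q(X,r)\ge\frac14\log_2n$.

Nonsmoothness is not the cause of the difficulty. The next proof uses a smoothing that preserves locality, in the spirit of [5].

**Proposition 3.4.** *Assume* (S), *and let $\Omega\supseteq X$ be bounded. There is a finite family of $C^\infty$ pseudo-convex functions on $\mathbb R^n$, with $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le C/r$ on $X$, that has the following property. An algorithm that queries only in $\Omega$ needs at least $T/4$ queries in the worst case to reach, with probability $1/2$, a point $x\in X$ with $f(x)-f_*\le r/6$. This holds even if each query returns all derivatives of $f$.*

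*Proof.* Take a smooth even convex function $\theta$ with $\theta(t)=|t|$ for $|t|\ge1$, and put $m(s,t):=(s+t+\theta(s-t))/2$. Then $m$ is convex and nondecreasing in each variable. Moreover $m(s,t)\ge\max\{s,t\}$, with equality if $|s-t|\ge1$. With $c_j$ as in the last proof, define

$$H_{T+1}:=\|\cdot-z_b\|^2,\qquad M_j:=2+\max_b\sup_\Omega H_{j+1},\qquad H_j:=m\big(M_j(c_j+1),H_{j+1}\big).$$

The function $H_1$ is smooth and convex. It satisfies $H_1\ge\|\cdot-z_b\|^2$, with equality on a neighborhood of $X_r(z_b)$.

Fix a smooth $\chi$ with $\chi(0)=0$, $0\le\chi'\le1$, $\chi'=1$ on $(-\infty,1/2]$ and $\chi'=0$ on $[1,\infty)$. For $\eta>0$ set

$$f_b:=\tfrac r3\,\chi(H_1/r^2)+\eta H_1 .$$

This is a transform of $H_1$ with positive derivative, so it is pseudo-convex. Its minimum is $f_b(z_b)=0$. Near each point of $X$, the first term equals $\frac r3\chi(\|\cdot-z_b\|^2/r^2)$, whose gradient and Hessian have norms at most $2/3$ and $O(1/r)$. A sufficiently small $\eta$, common to all $b$, gives the stated derivative bounds.

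If $x\in\Omega$ and $c_j(x)\ge0$, then $H_j=M_j(c_j+1)$ near $x$, which proves (a). If also $x\in X$, then $\|x-z_b\|>r$ and so $f_b(x)>r/6$, which proves the analogue of (b). The proof of Theorem 3.2 now applies. □

## 4. Applications

### 4.1. Polyhedral constraints

To obtain a large $T$ in (S), we need many affine functions whose signs are constant on large feasible neighborhoods of many points. Error-correcting codes provide them with few constraints.

**Theorem 4.1.** *In each of the following two cases there are, for all large $n$, polytopes*

$$X_n=\Big\{x\in\mathbb R^n:\ x\ge0,\ \ B_nx\ge\mathbf 1,\ \ \sum_ix_i\le t_n\Big\}\tag{5}$$

*of diameter $D_n$, where $B_n$ is a $0/1$ matrix with at most $n$ rows, such that:*

(i) $Q(X_n,D_n/8)\ge n^{1/2-o(1)}$;

(ii) $Q(X_n,\delta_nD_n)\ge n^{1-o(1)}$ *for some sequence $\delta_n=n^{-o(1)}$.*

*Proof.* **The polytope.** Let $3\le k\le m$ be integers and let $q\ge2m$ be a prime. We use two kinds of blocks of nonnegative variables.

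- Each point $a\in\mathbb F_q^m$ has a block $(\mu_{a,s})_{s\in\mathbb F_q}$.
- Each axis-parallel line $\ell\subseteq\mathbb F_q^m$ has a block $(\lambda_{\ell,R})_R$. Here $R$ runs over the $q^k$ polynomials of degree less than $k$ in the free coordinate of $\ell$.

Let $X$ be the set on which every block sums to one and

$$\sum_{R:\,R(a)=s}\lambda_{\ell,R}=\mu_{a,s}\qquad\text{for all }\ell,\ a\in\ell,\ s\in\mathbb F_q.\tag{6}$$

There are $n_0=mq^{m-1+k}+q^{m+1}$ variables and $t=mq^{m-1}+q^m$ blocks. The diameter $D$ of $X$ satisfies $D^2\le2t\le3q^m$.

To write $X$ in the form (5), require that each block sum to at least one, that all variables sum to at most $t$, and that

$$\sum_{R:\,R(a)=s}\lambda_{\ell,R}+\sum_{s'\ne s}\mu_{a,s'}\ge1\qquad\text{for all }\ell,\ a\in\ell,\ s\in\mathbb F_q.$$

The budget forces each block to sum to exactly one. The last inequalities then give "$\ge$" in (6), and summing over $s$ gives equality. The number of covering rows is $t+mq^{m+1}\le n_0$.

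**Verification of (S).** Put $\vartheta:=(1-k/q)^m$. We claim that

$$Q(X,r)\ge k^m/4\qquad\text{whenever }0<r<\vartheta q^{m/2}/2.\tag{7}$$

Fix $I\subseteq\mathbb F_q$ with $|I|=k$. For $b\in\{\pm1\}^{I^m}$, let $P_b$ be the polynomial of degree less than $k$ in each variable with $P_b(a)=b_a$ on $I^m$. Let $z_b\in X$ be the point with $\mu_{a,P_b(a)}=1$ and $\lambda_{\ell,P_b|_\ell}=1$ for all $a$ and $\ell$.

Take $x=(\mu,\lambda)\in X_r(z_b)$, and put

$$\omega_a:=1-\mu_{a,P_b(a)},\qquad \omega_\ell:=1-\lambda_{\ell,P_b|_\ell}.$$

For $a\in\ell$, equation (6) says that $\omega_a$ is the total weight of the polynomials $R$ with $R(a)\ne P_b(a)$. Every $R\ne P_b|_\ell$ differs from $P_b$ at more than $q-k$ points of $\ell$. Hence

$$\Big(1-\frac kq\Big)\omega_a\le\Big(1-\frac kq\Big)\omega_\ell\le\frac1q\sum_{a'\in\ell}\omega_{a'}.$$

Apply this along the $m$ axes in turn, and then use the Cauchy–Schwarz inequality:

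$$\vartheta\,\omega_a\le q^{-m}\sum_{a'\in\mathbb F_q^m}\omega_{a'}\le q^{-m/2}\|x-z_b\|<\frac\vartheta2 .$$

Thus $\mu_{a,b_a}>1/2$ for every $a\in I^m$. Since $q$ is odd, it follows that $b_a(\mu_{a,1}-\mu_{a,-1})>0$. Ordering $I^m$ arbitrarily gives (S) with $T=k^m$, and Theorem 3.2 gives (7).

**Choice of parameters.** Let $m\to\infty$ and $k=\lceil m/\log m\rceil$, so that $\log(k^m)=(1-o(1))\,m\log m$.

For (i), take a prime $q\in[2km,4km]$. Then $\vartheta\ge1/2$, and $D/8<q^{m/2}/4$, so (7) applies with $r=D/8$. Here $\log n_0=(2+o(1))\,m\log m$.

For (ii), take a prime $q\in[2m,4m]$. Then $\vartheta\ge2^{-m}$, so (7) applies with $r=2^{-m-2}D$. Here $\log n_0=(1+o(1))\,m\log m$, and therefore $2^{-m-2}=n_0^{-o(1)}$.

Finally, given a large $n$, take the largest $m$ with $n_0\le n$ and append $n-n_0$ zero columns to the matrix. The budget forces the new variables to vanish. In both cases $\log n=(1+o(1))\log n_0$, which completes the proof. □

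**Remark 2.** Scale the polytopes in (i) to unit diameter and apply Proposition 3.4. A method that queries feasible points then needs $n^{1/2-o(1)}$ calls to reach error $1/48$. This holds for $C^\infty$ pseudo-convex objectives whose gradients and Hessians are bounded on $X_n$ by absolute constants, whatever the order of the derivatives used.

### 4.2. Sets containing a ball

Let $\mathcal X(n,\kappa)$ be the family of compact convex sets in $\mathbb R^n$ that have diameter at most one and contain a ball of radius $1/\kappa$.

**Theorem 4.2.** *Let $n\ge3$, $\kappa\ge6$ and $0<\delta\le1/400$, and put $s:=\min\{\kappa^2,n\}/(n\delta^2)$. Then*

$$\sup_{X\in\mathcal X(n,\kappa)}Q(X,\delta)\asymp n\log(1+s).$$

*If $n\ge\kappa^2/\delta^2$, this order is $\kappa^2/\delta^2$. It is then attained by the standard subgradient method with the constant stepsize $\delta/\kappa$, started in $X$.*

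*Proof.* **Upper bound.** If $\kappa^2\ge n$, apply Lemma 2.4. Suppose that $\kappa^2<n$, and put $\eta:=\delta/\kappa$, so that $s=1/(n\eta^2)$. By (2), the set $X_\delta(x^*)$ contains a ball $\mathbf B(\bar x,\eta)$. By Lemma 2.2, every feasible query $x_k$ that is not a $\delta$-solution satisfies

$$\langle g_k,x_k-\bar x\rangle\ge\eta.\tag{8}$$

Let $P_X$ be the projection onto $X$. For $x_{k+1}=P_X(x_k-\eta g_k)$, inequality (8) yields $\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\eta^2$. There are thus at most $\eta^{-2}=ns$ failures. This settles the case $s\le1$.

If $s>1$, run the center of gravity method from a ball of radius $2$ centered in $X$. When the centroid is infeasible, cut instead with a unit vector separating it from $X$. Then (8) holds at every unsuccessful step. Since $\eta\sqrt n\le1$, after $N$ such steps the current body contains $\bar x+S$, where

$$S:=\{u:\ |u_i|\le\eta\ \ (i\le n),\quad|\langle g_k,u\rangle|\le\eta\ \ (k<N)\}.$$

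By Proposition 2.3(ii), the centered Gaussian law with covariance $(\eta/2)^2I$ gives $S$ mass at least $0.95^{n+N}$. Its density is at most $(\pi\eta^2/2)^{-n/2}$. The initial ball has volume at most $(8\pi e/n)^{n/2}$. Hence

$$0.95^{n+N}(\pi\eta^2/2)^{n/2}\le(1-1/e)^N(8\pi e/n)^{n/2}.$$

This gives $1.5^N\le0.95^{-n}(16es)^{n/2}$, and so $N=O(n\log(1+s))$.

**Lower bound.** Put

$$K:=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\Big\lfloor\frac{\kappa^2}{(400\delta)^2}\Big\rfloor\Big\},\qquad\alpha:=\frac{\min\{1,\kappa/\sqrt K\}}\delta\ge400 .$$

Let $G=2^l$ be the largest power of two with $48G^3<\alpha$. Then $l\ge1$ and $l\ge(\log\alpha)/9$.

Let $\Gamma:=\{j/(G\sqrt K):j=1,\dots,G\}$, and label the vectors of Lemma 2.5 as $u_y$ with $y\in\Gamma^K$. Define

$$z_y:=(u_y,y,0)\in\mathbb R^n,\qquad Y:=\operatorname{conv}\big(\{z_y:y\in\Gamma^K\}\cup\mathbf B(0,3/\kappa)\big).$$

Since $Y\subseteq\mathbf B(0,\sqrt2)$, we have $Y/3\in\mathcal X(n,\kappa)$.

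Let $x\in Y_{3\delta}(z_y)$. Write $x=(1-t)z_y+tx'$, where $x'$ lies in the convex hull of the ball and the other points $z_{y'}$. Taking inner products with $(u_y,0,0)$ gives $t/(2G^2)\le3\delta$. Therefore the $i$-th coordinate in the second block of $x$ differs from $y_i$ by at most

$$6G^2\delta\Big(\frac1{\sqrt K}+\frac3\kappa\Big)\le\frac{24G^2}{\alpha\sqrt K}<\frac1{2G\sqrt K}.$$

This is less than half the spacing of $\Gamma$. Binary search on each of these $K$ coordinates, with thresholds at midpoints of the grid, gives (S) with $T=Kl$. Hence $Q(Y/3,\delta)\ge Kl/4$.

If $K=\lfloor(n-1)/2\rfloor$, then $K\ge n/4$ and $\alpha^2\ge s$, so $Kl\ge n\log(1+s)/108$. Otherwise $2\cdot400^2K\ge\kappa^2/\delta^2\ge ns\ge n\log(1+s)$. □

**Remark 3.** The proof of [20, Lemma 4.1] uses the comparison point only through its feasibility and an inequality such as (8). It therefore applies to $\bar x$. So Algorithm 4.1 of [20], started in $X$ with a constant extrapolation parameter $\bar s\ge1$ and stepsize $\eta/\bar s$, also has at most $\kappa^2/\delta^2$ failures. For $n\ge\kappa^2/\delta^2$, its worst-case order on $\mathcal X(n,\kappa)$ equals that of the standard method.

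## 5. A new subgradient method

In the lower bounds above, a quasi-subgradient may point in a direction in which $X$ is very thin, so that a Euclidean step gains little. The following method measures each quasi-subgradient by its variation over a set of feasible candidates. Throughout this section, $\operatorname{diam}X\le1$ and $0<\delta<1$.

**Algorithm 5.1.** Put $\lambda:=\delta/2$, and choose a maximal $\lambda$-separated set $V_0\subseteq X$. While $V_k\ne\emptyset$, query

$$x_k:=\frac1{|V_k|}\sum_{u\in V_k}u$$

to obtain $g_k$, and set

$$t_k:=\max_{u\in V_k}\langle g_k,u-x_k\rangle,\qquad V_{k+1}:=\{u\in V_k:\ (1-\lambda)\langle g_k,u-x_k\rangle+\lambda t_k<0\}.$$

When $V_k$ is empty, return the queried point with the least function value.

The method does not use $f_*$. The set $V_0$ can be exponentially large, so the estimate below concerns oracle calls and not arithmetic operations.

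### 5.1. Convergence analysis

**Theorem 5.2.** *Under* (H), *Algorithm 5.1 returns a $\delta$-solution, and its number of oracle calls is at most*

$$1+\frac2\delta\log|V_0|\ \le\ 1+\frac{C\,w(X)^2}{\delta^3}.$$

*Proof.* The numbers $\zeta(u):=t_k-\langle g_k,u-x_k\rangle$, $u\in V_k$, are nonnegative and have mean $t_k$. A point survives exactly when $(1-\lambda)\zeta(u)>t_k$. If $t_k=0$, none survives. Otherwise Markov's inequality gives $|V_{k+1}|\le(1-\lambda)|V_k|$. This proves the first bound on the number of calls, and Proposition 2.3(iii) gives the second.

Fix $x^*\in X^*$. By maximality, some $u^*\in V_0$ satisfies $\|u^*-x^*\|\le\lambda$. Suppose that $u^*\in V_k$ and that $x_k$ is not a $\delta$-solution. If $u^+\in V_k$ attains $t_k$, then $(1-\lambda)u^*+\lambda u^+\in X_\delta(x^*)$. Lemma 2.2, applied to this point, says precisely that $u^*\in V_{k+1}$. Since $u^*$ is eventually removed, some query is a $\delta$-solution. □

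The unit simplex has Gaussian width at most $\sqrt{2\log n}$. Thus, for fixed $r$, the logarithmic bound in Example 3.3 has the correct order.

### 5.2. Optimality

In Theorem 5.2, a factor $W^2/\delta^2$ counts the bits needed to specify a candidate. The further factor $1/\delta$ is also necessary, because an oracle can force the algorithm to search about $1/\delta$ clusters of candidates separately.

**Theorem 5.3.** *Let $0<\delta\le1/400$ and $W\ge2\sqrt{\log(1/\delta)}$. Then*

$$\sup_XQ(X,\delta)\asymp\frac{W^2}{\delta^3},$$

*where $X$ ranges over compact convex sets of any finite dimension with $\operatorname{diam}X\le1$ and $w(X)\le W$.*

*Proof.* The upper bound is Theorem 5.2. We prove the lower bound in four steps.

**The set.** Put

$$r:=2\delta,\quad\rho:=64r,\quad M:=\Big\lfloor\frac1{16r}\Big\rfloor,\quad K:=\Big\lfloor\frac{W^2}{\rho^2}\Big\rfloor-1,\quad\eta:=\frac1{2MK}.$$

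Then $M\asymp1/\delta$ and $K\asymp W^2/\delta^2$. By Lemma 2.5, there are unit vectors $u_\sigma\in\mathbb R^{K+1}$, $\sigma\in\{\pm1\}^K$, with pairwise inner products at most $7/8$. Let $Y$ be the convex hull of the points

$$z_{i,\sigma}:=(e_i,\ \rho u_\sigma,\ \eta\,e_i\sigma^\top)\in\mathbb R^M\times\mathbb R^{K+1}\times\mathbb R^{M\times K}.$$

Write a general point as $x=(\pi,u,\eta y)$. We have $(\operatorname{diam}Y)^2\le2+4\rho^2+4\eta^2K\le4$ and

$$w(Y)\le\sqrt{2\log M}+\rho\sqrt{K+1}+\eta MK\le\frac W{\sqrt2}+W+\frac12\le2W.$$

Thus $X:=Y/2$ is admissible, and it suffices to show that $Q(Y,r)\ge KM/4$.

Represent $x\in Y_r(z_{i,\sigma})$ as a convex combination of the points $z_{i',\sigma'}$. The total weight with $i'\ne i$ is $1-\pi_i\le r$. Taking the inner product of the second block with $u_\sigma$ shows that the total weight with $\sigma'\ne\sigma$ is at most $8r/\rho=1/8$. So $z_{i,\sigma}$ has weight at least $3/4$. Consequently, for all $j$ and all $i'\ne i$,

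$$\sigma_jy_{ij}\ge\tfrac12,\qquad|y_{i'j}|\le\pi_{i'}\le r.\tag{9}$$

**The objective.** Choose a matrix $(\sigma_{ij})\in\{\pm1\}^{M\times K}$ and a row index $i^*$ independently and uniformly. Let $z:=z_{i^*,\sigma}$, where $\sigma$ is row $i^*$ of the matrix. Consider the following affine functions, listed in this order:

$$c_0:=\tfrac12-\sum_i\pi_i,\qquad c_{ij}:=\tfrac12\pi_i-\sigma_{ij}y_{ij}-2r,\qquad d_i:=\pi_i-8r.$$

By (9), all except $d_{i^*}$ are at most $-r/2$ on $Y_r(z)$. Multiply them all by $6/r$, and let $A$ bound their gradients for every choice of signs. Let $f$ be the function (4) for this list, with $d_{i^*}$ replaced by the constant $-3$.

Let $F$ be the corresponding maximum with $d_{i^*}$ retained and the term $\varphi$ omitted. The *reference oracle* returns $F(x)$ and the normalized gradient of the first affine function whose term attains this maximum. It does not depend on $i^*$.

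At every $x$, either $c_0(x)\ge0$ or some $\pi_i$ exceeds $1/(2M)\ge8r$. So some function in the list is nonnegative at $x$, and (3) gives

$$F(x)>r+\tau>\varphi(\|x-z\|).\tag{10}$$

**The reference run.** Fix the random choices of an algorithm, and run it for $N$ queries against the reference oracle. At a query $x$, the *potential value* of an unexposed sign $\sigma_{ij}$ is the larger of the two values that its term in $F(x)$ can take.

Expose these signs in order of decreasing potential value, breaking ties by the order of the list. Stop as soon as a term takes its potential value, or when no sign remains. After this, no unexposed term can be the first maximizer, so the answer is determined by the exposed signs. The unexposed signs remain independent and uniform, and each exposure stops the procedure with probability at least $1/2$.

Hence at most $2N$ signs are exposed in expectation. Let $E$ be the set of completely exposed rows at the end of the run. Then $\mathbb E|E|\le2N/K$. Since $i^*$ is independent of the run,

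$$\mathbb P(i^*\in E)\le\frac{2N}{KM}.\tag{11}$$

**Comparison of the runs.** Suppose that $i^*\notin E$, and let $x$ be any query of the reference run. We claim that the term of $d_{i^*}$ is strictly less than $F(x)$.

If $\pi_{i^*}<4r$, that term is nonpositive, and the claim follows from (10). If $\pi_{i^*}\ge4r$, take $j$ such that $\sigma_{i^*j}$ is never exposed. One value of this sign makes $c_{i^*j}(x)\ge0$. By (3), its potential value therefore exceeds the terms of all the $d_i$. The stopping rule shows that $F(x)$ is at least this potential value, which proves the claim.

By the claim and (10), the oracle for $f$ gives the same answer at $x$ as the reference oracle, and $f(x)>r$. By induction the two runs coincide, and no query is an $r$-solution. The probability of success is thus bounded by (11). Averaging over the random choices of the algorithm gives $Q(Y,r)\ge KM/4$. □

## 6. Conclusion

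When the Hölder condition holds only on the feasible set, the geometry of that set controls the complexity of quasi-convex optimization. A description by $O(n)$ linear inequalities does not prevent an almost linear dependence on $n$ at subpolynomial accuracy. Roundness and small Gaussian width each give dimension-free estimates, and we found their optimal worst-case orders in the stated parameter ranges.

These are worst-case results, and they do not exclude gains from conditional or extrapolated steps on particular instances. The hard objectives have small slopes away from the minimizer, so the lower bounds also do not cover classes with a prescribed lower bound on the slope.

Two questions remain open. For the polytopes (5) at constant accuracy, we have located the exponent of $n$ only between $1/2$ and $1$. We also do not know whether the bound of Theorem 5.2 can be attained with polynomial work per oracle call.

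## References

[1] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63(7):4709–4724, 2017.

[2] C. A. De Bernardi and L. Veselý. Extending quasiconvex functions from uniformly convex sets. arXiv:2603.05206, 2026.

[3] J. Feldman, M. J. Wainwright, and D. R. Karger. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51(3):954–972, 2005.

[4] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[5] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

[6] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. *Advances in Neural Information Processing Systems*, 28, 2015.

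[7] Y. H. Hu, X. Q. Yang, and C.-K. Sim. Inexact subgradient methods for quasi-convex optimization problems. *European Journal of Operational Research*, 240(2):315–327, 2015.

[8] Y. H. Hu, C. K. W. Yu, C. Li, and X. Q. Yang. Conditional subgradient methods for constrained quasi-convex optimization problems. *Journal of Nonlinear and Convex Analysis*, 17(10):2143–2158, 2016.

[9] R. Khachatryan and F. Lara. Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization. arXiv:2611.15144, 2026.

[10] K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90:1–25, 2001.

[11] I. V. Konnov. On properties of supporting and quasi-supporting vectors. *Journal of Mathematical Sciences*, 71:2760–2763, 1994.

[12] T. Larsson, M. Patriksson, and A.-B. Strömberg. Conditional subgradient optimization – theory and applications. *European Journal of Operational Research*, 88:382–403, 1996.

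[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[15] Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon*, 29:519–531, 1984.

[16] K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

[17] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717, 1980.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, Cambridge, 2018.

[20] C. K. W. Yu, Y. H. Hu, X. Q. Yang, and S. K. Choy. Abstract convergence theorem for quasi-convex optimization problems with applications. *Optimization*, 68(7):1289–1304, 2019.
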